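# Evolving Read-Once Formulas via Genetic Programming with Populations and Crossover

Claude

*Autonomous unpublished manuscript*

## Abstract

Simple GP systems are known to evolve the conjunction or the disjunction of $n$ variables efficiently. Targets in which the two operators are nested, and the role of populations and crossover in evolving them, have remained open. We prove that a simple GP system with a population and crossover evolves *every* read-once formula, of any depth, with negated and irrelevant variables, and without a tree size limit. An offspring replaces its two parents only if it Pareto-dominates both in positive and negative predictive value. With the complete truth table, the system returns an exact program of minimum size within $n^3$ generations with probability $1-O(1/n)$. This holds for a broad class of variation operators, including HVL-Prime mutation on the parents' terminals followed by standard subtree crossover. Polynomially many random rows suffice whenever every relevant variable has inverse-polynomial influence. If the system may hold weak variables fixed when sampling, it evolves every read-once formula to error $\varepsilon$ in time polynomial in $n/\varepsilon$. In contrast, RLS-GP needs exponential time, with probability $1-o(1)$, on a target that differs from a conjunction in a single gate.

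## 1 Introduction

Genetic Programming (GP) searches for a program by varying syntax trees at random and keeping those that behave well on test inputs [13]. A traditional explanation of its success is that the population discovers useful subprograms, and crossover assembles them into larger ones. This explanation is hard to make rigorous. Selection observes only the outputs of a tree, and a correct part of the target may be a poor predictor of the whole.

Runtime analyses for Boolean targets have concentrated on hill climbers (see the survey [15]). RLS-GP and the (1+1) GP evolve conjunctions efficiently from a minimal set of components [14, 16], as does Cartesian GP [4]. Doerr, Lissovoi and Oliveto [5, 6] showed that RLS-GP with subtree deletion still evolves conjunctions and disjunctions when both AND and OR are available. Geometric semantic GP can fit training sets of other functions [17], but this does not by itself give generalisation. A benefit of crossover has been proved for variants of the structural problem Majority, where trees are not executed [12].

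The motivating task in [5] is to evolve an unknown function composed of conjunctions and disjunctions, although the target analysed there contains only one of the two. That paper closes by asking about removing the size limit, about negation, about superfluous variables, and about more complex targets that may need populations and crossover.

In this paper, we give a GP system that handles all four for the class of *read-once formulas*. These are the formulas over AND, OR and NOT in which no variable occurs twice. Their shape and depth are unrestricted. To our knowledge, this is the first polynomial runtime guarantee for a GP system with syntactic variation operators on a class of targets in which conjunctions and disjunctions are nested.

We first show that RLS-GP is not sufficient. Even with the complete truth table, it needs exponential time on $x_1\vee(x_2\wedge\dots\wedge x_n)$ with probability $1-o(1)$. On another read-once target, it needs $n^{\Omega(\log n)}$ expected iterations to reach a generalisation error of $1/20$. Both results rest on an exponential tail bound for the size of the trees produced by neutral mutations.

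Our system, Brood GP, starts from a population of literals and repeatedly mates two random members. It scores a tree by two numbers: how often the tree is right when it outputs true, and how often it is right when it outputs false. If some offspring Pareto-dominate both parents, the best of them replaces the pair. With the complete truth table, Brood GP finds the exact target within $n^3$ generations with high probability, and its population never contains a redundant leaf.

We then consider random training sets. If every relevant variable has covariance at least $\gamma$ with the target in absolute value, then $\mathrm{poly}(1/\gamma)\log n$ rows suffice for exact identification, under any product distribution. Polynomial dependence on $1/\gamma$ is unavoidable. For arbitrary read-once targets we obtain error $\varepsilon$ in polynomial time, provided that some variables may be held fixed in the sampled rows. We do not obtain this last result from uniform rows alone.

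Our main tool is a *mating barrier theorem*. Two disjoint subformulas of the target can have an offspring that dominates both only if they are inputs of the same gate. This holds for every Boolean function of their variables, so it does not depend on how offspring are produced. When the parents are inputs of the same gate, their correct combination dominates every competitor. Selection therefore recognises the building blocks of the target from output statistics alone.

Several ingredients have precedents. Brood recombination was studied by Tackett [19], and selection of offspring against their parents by Affenzeller and Wagner [1]. Watson and Pollack [21] join partial bit strings when the composite dominates its components over random contexts. Trujillo [20] builds expressions by repeated merging. Dominance in the two predictive values is Blackwell's order [3] for binary signals that are positively correlated with the target.

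Read-once formulas are also known to be learnable by purpose-built algorithms [2, 9, 18]. In particular, Schapire [18] learns them approximately from random examples under product distributions, with no assumption on influences. Such statistical learners can be encoded in specially designed representations and mutations [8]. Our contribution is that blind variation of syntax trees and one fixed selection rule are enough.

## 2 Preliminaries

A *tree* is a binary syntax tree with gates from $\{\mathrm{AND},\mathrm{OR}\}$ and leaves from the literals $x_1,\bar x_1,\dots,x_n,\bar x_n$. Its size $|X|$ is its number of leaves. It is *read-once* if no variable occurs twice. The target $h$ is computed by a read-once tree, which need not contain every variable. By De Morgan's laws, this covers read-once formulas with NOT gates.

Probabilities over inputs refer to a product distribution on $\{0,1\}^n$ with full support. For the complete truth table, and in Theorems 3, 4 and 11, this is the uniform distribution. The *generalisation error* of $X$ is $\Pr[X\ne h]$.

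Let $\mu=\Pr[h=1]$. For a non-constant Boolean function $X$, write $p(X)=\Pr[X=1]$ and $q(X)=1-p(X)$. Its *positive and negative predictive values* are
$$a(X)=\Pr[h=1\mid X=1],\qquad b(X)=\Pr[h=0\mid X=0].$$
Let $m(X)=a(X)+b(X)-1$ and $c(X)=\mathrm{Cov}(h,X)$. From $\mu=pa+q(1-b)$ we obtain
$$a-\mu=qm,\qquad b-(1-\mu)=pm,\qquad c=pqm. \tag{1}$$
We write $\gamma=\gamma(h)\in(0,1/4]$ for the minimum of $|c(x_i)|$ over the variables on which $h$ depends. Under the uniform distribution, $4|c(x_i)|$ is the influence of $x_i$, that is, the probability that flipping $x_i$ changes $h$.

**RLS-GP.** We use the algorithm of [5], with terminals $x_1,\dots,x_n$. Its first iteration creates a random leaf. Every later iteration applies HVL-Prime with subtree deletion. This draws a terminal, a gate type and one of the following operations, independently and uniformly.

- *Insertion* replaces the subtree at a uniformly chosen node by the new gate. Its children are that subtree and the new terminal, in random order.
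- *Deletion* chooses a node uniformly and replaces its parent by its sibling. Choosing the root has no effect.
- *Substitution* replaces a uniformly chosen leaf by the new terminal.

The offspring is accepted if its error is no larger than its parent's and it has at most $\ell$ leaves. We allow any limit $n\le\ell\le\infty$.

**Brood GP.** A variation operator maps parents $X,Y$ to a random tree. We call it *$\rho$-joining* if it has the following properties whenever $|X|+|Y|\le n$.

1. Every literal of the offspring occurs in a parent.
2. Each of $X\wedge Y$ and $X\vee Y$ is produced, up to the order of the children, with probability at least $\rho$.

Joining the parents under a random gate, as in the concatenation crossover of [12], is $\frac12$-joining.

A second example uses the usual GP operators. Apply HVL-Prime to $X$, drawing the terminal from the leaves of the parents. Then apply subtree crossover, replacing a uniformly chosen subtree of the mutant by a uniformly chosen subtree of $Y$. A given join arises if the mutation inserts the right gate at the root, and crossover replaces the new leaf by all of $Y$. This operator is therefore $\rho$-joining with $\rho=\frac16(2n)^{-3}$.

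> **Algorithm 1: Brood GP with brood size $\lambda$ and resolution $\theta\ge0$.**
>
> 1. Set $\tau=\theta^6/16$ and $\sigma=\theta^2/2$. Let $P$ be the set of literals $z$ with $c(z)>\theta/2$.
> 2. While $|P|>1$, perform a *generation*:
>    - Choose distinct $X,Y\in P$ uniformly, and create $\lambda$ offspring independently.
>    - Call an offspring $Z$ *successful* if, for both $V\in\{X,Y\}$,
>      $$a(Z)\ge a(V)-\tau,\qquad b(Z)\ge b(V)-\tau,\qquad m(Z)>m(V)+\sigma.$$
>    - Call a successful offspring a *finalist* if its value of $m$ is within $\tau$ of the largest among successful offspring.
>    - If there is a finalist, replace $X$ and $Y$ by the smallest one, taking the earliest in case of a tie.
> 3. Return the remaining tree.

With exact values we use $\theta=0$. Success then means strict Pareto dominance over both parents. The tolerance $\tau$ and margin $\sigma$ serve only to absorb sampling noise.

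The error count could not take the place of the predictive values. For $h=(x_1\vee x_2)\wedge x_3\wedge x_4$, the leaves $x_1$ and $x_2$ each have error $7/16$. Their correct combination $x_1\vee x_2$ has error $9/16$, while $x_1\wedge x_2$ has error $5/16$.

A *training set* consists of $s$ independent rows labelled by $h$. When it uses training sets, Algorithm 1 replaces every quantity by its empirical version, which we mark with a hat. A tree that is constant on the training set receives $\hat a=\hat b=0$. For $\theta>0$, let $\eta=\theta\tau/8$. We call $X$ *accurate* on a training set if the four joint frequencies of $(X,h)$ are within $\eta$ of their probabilities.

**Lemma 1.** *A fixed non-constant tree $X$ is accurate with probability at least $1-8e^{-2\eta^2s}$. If it is accurate, then $\hat p(X)$ and $\hat\mu$ have error at most $2\eta$, and $\hat c(X)$ has error at most $5\eta$. If also $\hat p(X),\hat q(X)\ge\theta/2$, then $\hat a(X)$ and $\hat b(X)$ have error at most $\tau/4$, and $\hat m(X)$ has error at most $\tau/2$.*

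*Proof.* The first claim is Hoeffding's inequality with a union bound. The second follows by adding errors, using $c=\Pr[X=h=1]-p\mu$. For the third, let $e_j$ be the error in the frequency of $\{X=1,h=j\}$. Then
$$|\hat a-a|=\frac{|(1-a)e_1-ae_0|}{\hat p}\le\frac{2\eta}{\theta}=\frac\tau4 .$$
The bound for $\hat b$ is symmetric, and the two together give the bound for $\hat m$. ∎

## 3 Complete truth table

We begin with the lower bounds for RLS-GP. On both of our targets the leaf $x_1$ is a trap. Neutral mutations can add arbitrary code to it, as in $x_1\vee(x_1\wedge X)$, so we must show that this code is unlikely to grow into an improvement.

Call a tree *white* if it does not contain $x_1$. We consider two classes of trees over $x_1,\dots,x_n$: the white trees, and the trees equivalent to $x_1$. The *walk* on a class starts from a single leaf in the class, applies HVL-Prime, and accepts exactly the offspring that remain in the class. A white starting leaf is chosen uniformly.

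By monotonicity, a tree is equivalent to $x_1$ if and only if it is true on $y=(1,0,\dots,0)$ and false on $\bar y=(0,1,\dots,1)$. Neither walk can therefore distinguish between white terminals. This gives the following fact.

(∗) Conditional on all other random choices of the walk, the white leaves of any one tree or offspring carry independent uniform labels from $x_2,\dots,x_n$.

**Lemma 2.** *There are constants $C,\kappa>0$ such that, for all sufficiently large $n$, both walks satisfy $\Pr[|X_t|\ge k]\le Ce^{-\kappa k}$ for all $t$ and $k$.*

*Proof.* Call a non-root node *deletable* if its deletion is accepted. We use three properties.

1. The root of every proper white subtree is deletable.
2. Every gate has a deletable child.
3. If a non-root node is not deletable, inserting a white terminal there is rejected for one of the two gate types.

These are trivial for the walk on white trees. For the other walk, consider a child $v$ of an OR gate. Deleting $v$ amounts to setting it to $0$, which keeps the tree false on $\bar y$. A white subtree is already $0$ on $y$, giving property 1. One of the two children has the value of the gate on $y$, so the other is deletable, giving property 2. If setting $v$ to $0$ makes the tree false on $y$, so does joining $v$ to a white leaf by AND. This gives property 3. AND gates are dual.

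For a node $v$, let $|v|$ be the size of its subtree and let $\psi(v)=\min\{|v|,15\}$. Call $v$ *small* if $|v|<15$, and *big* otherwise. Let $\Phi(v)$ be the sum of $\psi$ over the subtree of $v$, and let $K$ be the number of $x_1$ leaves in the tree. Our potential is
$$\Psi=\Phi(\mathrm{root})+900K.$$

We assign to each mutation an upper bound $D$ on the change of $\Psi$. If the drawn terminal is $x_1$, we take $D=930$. Otherwise we define $D$ as follows.

- For a substitution, or a rejected or ineffective mutation, $D=0$.
- For an accepted insertion at $v$, $D$ is $1+\min\{|v|+1,15\}$ plus the number of small proper ancestors of $v$. This is at most $30$.
- For an accepted deletion of $v$ with a big parent, $D=-15-\psi(v)$.
- For an accepted deletion of $v$ with a small parent $u$, $D=-|u|-\Phi(v)-j|v|$, where $j$ is the number of small proper ancestors of $u$.

We subtract a further $900$ for each of these deletions that removes an $x_1$ leaf. Note that $|D|$ is bounded by an absolute constant.

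Suppose that the tree has $N\ge15$ leaves and $g$ big gates, and that the drawn terminal is white. The *contribution* of a node is the value of $D$ for deletion at that node, plus the value for insertion there averaged over the gate type. We bound the sum of the contributions, leaving the extra terms $-900$ until last.

First consider the non-root nodes of a maximal small subtree $T$. If $T$ contains $x_1$, they contribute at most $900$. If $T$ is white, they are all deletable, and we collect terms by gates. For a gate $u$ of $T$ with children $v_1,v_2$, put $\phi=\Phi(v_1)+\Phi(v_2)$. The terms belonging to $u$ are:

- at most $|u|+4$ for the nodes created by insertions at $v_1,v_2$;
- at most $2|u|-2$ for the growth of $u$ under insertions below it;
- $-2|u|-\phi$ for the nodes removed by deleting $v_1$ or $v_2$;
- $-(\phi-|u|)$ for the shrinking of $u$ under deeper deletions.

Their sum is at most $2|u|+2-2\phi$. If $i$ of the two children are gates, then $\phi\ge|u|+2i$, so the sum is at most $2-4i$. If $T$ has $r\ge1$ gates, its total is thus at most $2r-4(r-1)\le2$. If $T$ is a leaf, its total is $0$.

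Next consider a child $v$ of a big gate. If it is deletable, it contributes at most $\psi(v)+2-15-\psi(v)=-13$. Otherwise it contributes at most $8$, by property 3. By property 2, the two children together contribute at most $-5$. Adding the totals of at most two white small subtrees leaves at most $-1$ per big gate. The root contributes at most $16$.

At most $K$ maximal small subtrees contain $x_1$. At least $K-1$ gates have $x_1$ below both children, and each of these gates has a deletable child. Finally, there are $g+1$ maximal small subtrees, so $N\le14(g+1)$. The sum of all contributions is therefore at most
$$-g+16+900K-900(K-1)\le917-N/14 .$$
It follows that
$$E[D]\le\Big(1-\frac1n\Big)\frac{917-N/14}{3(2N-1)}+\frac{930}{n}\le-\frac1{100}$$
once $N$ and $n$ exceed suitable constants.

We finish with the exponential-moment argument of Hajek [10]. Since $D$ is bounded, a sufficiently small constant $\kappa>0$ gives $E[e^{\kappa D}]\le1-\kappa/200$ for these $N$. For smaller $N$, the potential after the step is bounded by a constant. Hence
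$$E[e^{\kappa\Psi_{t+1}}]\le(1-\kappa/200)\,E[e^{\kappa\Psi_t}]+O(1),$$
and so $E[e^{\kappa\Psi_t}]=O(1)$ uniformly in $t$. As $|X_t|\le\Psi_t$, Markov's inequality proves the lemma. ∎

**Theorem 3.** *Let $h=x_1\vee(x_2\wedge\dots\wedge x_n)$. With probability $1-n^{-\Omega(1)}$, RLS-GP with the complete truth table needs $e^{\Omega(n)}$ iterations to find a tree equivalent to $h$.*

*Proof.* Let $d(X)$ be the number of rows on which $X$ differs from $x_1$. Since $h$ differs from $x_1$ only on $\bar y$, the error count of $X$ is $d(X)\pm1$. If $|X|\le n-3$, then $d(X)$ is a multiple of $4$. Among such trees, RLS-GP therefore accepts every decrease of $d$ and rejects every increase. All white trees have $d=2^{n-1}$ and are true on $\bar y$, so they have the same error.

We first show that the run reaches the single leaf $x_1$. Suppose that the first leaf is white, and let $t_1$ be the first iteration that inserts or substitutes $x_1$. Until then, the run follows the walk on white trees, provided that its trees stay below the size limit. By Lemma 2 and (∗), the following hold with probability $1-O(n^{-1/3})$, for some $k=O(\log n)$.

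- We have $t_1\le n^2$, and all trees before iteration $t_1$ have at most $k$ leaves.
- The parent in iteration $t_1$ is read-once.
- The next $t_2=\lceil n^{1/3}\rceil$ drawn terminals differ from each other, from $x_1$, and from the leaves of that parent.

The last event concerns only the drawn terminals, so it does not bias the operations or their positions.

A read-once tree containing $x_1$ has $d=2^{n-1}(1-\pi)$, where $\pi$ is the probability that flipping $x_1$ changes its output. This probability is a product of factors in $(0,1)$, one for each gate on the path from $x_1$ to the root. In particular, the offspring of iteration $t_1$ is accepted.

During the next $t_2$ iterations, losing $x_1$ is rejected. An insertion on the path halves $\pi$ and is also rejected, so the path gains no gates. Deleting the off-path child of a path gate removes that gate and increases $\pi$, so it is accepted. In iteration $t_1+j$, this happens to a given path gate with probability at least $1/(6(k+j))$. The probability that some path gate survives is at most
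$$k\exp\Big(-\sum_{j=1}^{t_2}\frac1{6(k+j)}\Big)\le k\Big(\frac{k+1}{t_2}\Big)^{1/6}=n^{-\Omega(1)}.$$
If none survives, the run has reached the leaf $x_1$.

From there, it follows the walk on trees equivalent to $x_1$ for as long as the parent has at most $n-4$ leaves. By Lemma 2 and a union bound, this lasts for $e^{\kappa n/2}$ iterations with probability $1-e^{-\Omega(n)}$. ∎

The trap in Theorem 3 is wrong on only one row. The next result shows that a trap can also have constant error, and that giving the hill climber our objectives does not remove it.

**Theorem 4.** *Let $w$ be the largest integer with $w2^{w-3}\le n-1$. Let $h=x_1\vee T$, where $T$ is a disjunction of $2^{w-3}$ variable-disjoint conjunctions, each of $w$ variables from $x_2,\dots,x_n$. Then $\gamma(h)=\Omega(\log(n)/n)$. RLS-GP with the complete truth table needs $n^{\Omega(\log n)}$ expected iterations to reach generalisation error at most $1/20$. The same holds if the error comparison is replaced by the requirement that neither predictive value decreases.*

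*Proof.* We have $2^w=\Theta(n/\log n)$ and $1-e^{-1/8}\le\Pr[T=1]\le1/8$. Thus $x_1$ has error greater than $1/20$, and every relevant variable has influence at least $\frac78 2^{-w}$.

Let $k=\lceil\ln^2n\rceil$. Call a tree *scattered* if it has at most $k$ leaves, of which at most $w/2$ belong to any one conjunction of $T$. Given any values of its variables, $T$ is true with probability at most $1/8+k2^{-w/2}$, which is below $1/2$ for large $n$. A scattered tree that is not equivalent to $x_1$ therefore has larger error than $x_1$.

Such a tree is also rejected by the second rule. Indeed, $a(Z)\ge a(x_1)=1$ forces a scattered $Z$ to be false whenever $x_1=0$. Then $b(Z)=\Pr[h=0]/q(Z)$, which is at least $b(x_1)$ only if $Z$ is equivalent to $x_1$.

With probability $1/n$, the first leaf is $x_1$. Under either rule, the run then follows the walk on trees equivalent to $x_1$ while all offspring are scattered. By Lemma 2 and (∗), a given offspring of the walk fails to be scattered with probability at most
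$$Ce^{-\kappa k}+n\Big(\frac{kw}{n-1}\Big)^{w/2}=n^{-\Omega(\log n)}.$$
By a union bound, with probability at least $1/(2n)$ the run stays equivalent to $x_1$ for $n^{\Omega(\log n)}$ iterations. ∎

We now turn to Brood GP. The rest of this section holds for exact values under any product distribution with full support.

A subformula $V$ of a read-once formula for $h$ is *pivotal* on an input if changing its value changes the output. This means that, at every gate above $V$, the other children are true if the gate is AND and false if it is OR. This event is independent of the variables of $V$, and its probability is $m(V)$.

**Lemma 5.** *Every subformula $V$ of every read-once tree for $h$ satisfies $c(V)\ge\gamma$. Consequently $p(V),q(V),m(V)\ge\gamma$.*

*Proof.* A leaf is pivotal with positive probability, so its covariance is positive and hence at least $\gamma$. If $V=U\wedge W$, then $m(U)=m(V)p(W)$. By (1),
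$$c(U)=m(V)p(V)q(U)\le m(V)p(V)q(V)=c(V).$$
The OR case is dual. Induction gives the first claim, and (1) gives the second. ∎

A *decomposition* of $h$ is a set $P$ of read-once trees on disjoint variables, together with an AND/OR formula $G$ that uses each member of $P$ exactly once as an input and computes $h$. We merge adjacent gates of the same type in $G$, so that gates have arbitrary arity and alternate in type.

Two members $X,Y$ are *siblings* if they are children of the same gate of $G$. Their *join* is $X\wedge Y$ or $X\vee Y$, according to the type of that gate. Lemma 5 applies to all nodes of $G$ and to all such joins, since each is a subformula of some binary read-once tree for $h$.

**Theorem 6 (mating barrier).** *Consider two members of a decomposition that are not siblings. They can be named $X$ and $Y$ so that the following holds for all $0\le\delta\le\gamma^3/4$. If $Z$ is a non-constant Boolean function of the variables of $X$ and $Y$ with*
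$$a(Z)\ge a(X)-\delta\quad\text{and}\quad b(Z)\ge b(X)-\delta,$$
*then $m(Z)\le m(X)+4\delta/\gamma^4$.*

*Proof.* Let $r_{ij}=\Pr[h=1\mid X=i,Y=j]$. Since $G$ is monotone, $r_{01}$ and $r_{10}$ lie between $r_{00}$ and $r_{11}$. We claim that
$$\max\{r_{01},r_{10}\}-r_{00}\ge\gamma^2,\qquad r_{11}-\min\{r_{01},r_{10}\}\ge\gamma^2. \tag{2}$$

Note that $r_{10}-r_{00}=\Pr[X\text{ is pivotal}\mid Y=0]$. Consider the lowest common ancestor of $X$ and $Y$ in $G$, and let $V$ be its child containing $Y$. Among the independent conditions for $X$ to be pivotal, only the one on $V$ involves $Y$.

If the ancestor is OR, this condition is $V=0$. Conditioning on $Y=0$ cannot make it less likely, so $r_{10}-r_{00}\ge m(X)\ge\gamma$.

If the ancestor is AND, one of the two members is not its child. By symmetry we may assume that this is $Y$. Then $V$ is an OR gate with a child $W$ that does not contain $Y$. Hence $\Pr[V=1\mid Y=0]\ge p(W)$, and $r_{10}-r_{00}\ge m(X)p(W)\ge\gamma^2$. This proves the first inequality of (2). The second is dual.

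Now name the members so that $r_{10}\ge r_{01}$, and let $r=(r_{10}+r_{01})/2$. Put
$$\alpha=a(X)-r,\qquad\beta=r-(1-b(X)),$$
and define $\alpha',\beta'$ in the same way for $Z$. Then $m(X)=\alpha+\beta$ and $m(Z)=\alpha'+\beta'$. By independence, Lemma 5 and (2),
$$\alpha=p(Y)(r_{11}-r)+q(Y)(r_{10}-r)\ge\gamma^3/2,$$
$$\beta=q(Y)(r-r_{00})+p(Y)(r-r_{01})\ge\gamma^3/2.$$
Consequently $\alpha',\beta'\in[\gamma^3/4,1]$.

Let $R$ be the probability that $h=1$ given all variables of $X$ and $Y$. Since $h$ depends on these variables only through $X$ and $Y$, we have $R=r_{ij}$ on the event $\{X=i,Y=j\}$. Thus $R\ge r$ when $X=1$, and $R\le r$ when $X=0$. It follows that
$$p(Z)\alpha'=E[(R-r)Z]\le E[(R-r)X]=p(X)\alpha,$$
$$q(Z)\beta'=E[(r-R)(1-Z)]\le E[(r-R)(1-X)]=q(X)\beta.$$
Dividing by $\alpha'$ and $\beta'$ respectively, and adding, gives
$$p(X)\frac{\alpha'-\alpha}{\alpha'}+q(X)\frac{\beta'-\beta}{\beta'}\le0 .$$
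At most one of the two differences is therefore positive. If $\alpha'>\alpha$, then $\beta-\beta'\le\delta$ yields
$$\alpha'-\alpha\le\frac{\alpha'\,q(X)\,\delta}{p(X)\,\beta'}\le\frac{4\delta}{\gamma^4}.$$
The case $\beta'>\beta$ is symmetric. Adding the two differences proves the theorem. ∎

Siblings can have successful offspring, and not all of these are correct. For $h=(x_1\vee x_2)\wedge(x_3\vee x_4)$, the tree $x_1\vee(x_2\wedge(x_3\vee x_4))$ dominates both clauses. The competition within the brood eliminates such offspring.

**Lemma 7.** *Let $J$ be the join of two siblings, and let $Z$ be a tree whose literals occur in $J$. Then $a(Z)\le a(J)$ and $b(Z)\le b(J)$. If $|Z|\le|J|$ and $Z$ is not equivalent to $J$, then $m(Z)\le m(J)-\gamma^2$.*

*Proof.* The tree $Z$ is non-constant, since its literals can be made all true or all false. Given the variables of $J$, the target is true with probability $1-b(J)+m(J)J$. Hence
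$$a(Z)=a(J)-m(J)\Pr[J=0\mid Z=1],$$
$$b(Z)=b(J)-m(J)\Pr[J=1\mid Z=0].$$
This proves the first claim.

Let $h'$ be the formula obtained from $h$ by replacing $J$ with $Z$. It differs from $h$ exactly when $J$ is pivotal and $Z\ne J$. These events are independent, so
$$m(J)-m(Z)\ge m(J)\Pr[Z\ne J]=\Pr[h\ne h'].$$
It remains to show that this probability is at least $\gamma^2$ under the stated conditions.

If $Z$ omits a leaf $z$ of $J$, then $h'$ is independent of $z$. Therefore
$$\gamma\le c(z)=E[(h-h')(z-p(z))]\le\Pr[h\ne h'].$$

Otherwise, $Z$ contains every leaf of $J$ exactly once. In a read-once tree, the minimal sets of leaves whose truth makes the tree true are exactly the maximal sets in which every two leaves meet at an AND gate. This is immediate by induction (see also [11]). As $Z$ and $J$ are inequivalent, some leaves $z,z'$ meet at AND in one of them and at OR in the other.

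We detect this difference by a second-order statistic, in the spirit of [9, 18]. For a read-once formula $f$ containing both leaves, let
$$I(f)=E[f\cdot(z-p(z))(z'-p(z'))].$$
Suppose that the leaves meet at a gate $U\wedge U'$, with $z$ in $U$ and $z'$ in $U'$, and that this gate is pivotal in $f$ with probability $\pi$. By independence,
$$I(f)=\pi\,\mathrm{Cov}(U,z)\,\mathrm{Cov}(U',z'),$$
$$\mathrm{Cov}(f,z)=\pi\,p(U')\,\mathrm{Cov}(U,z),\qquad \mathrm{Cov}(f,z')=\pi\,p(U)\,\mathrm{Cov}(U',z').$$
Thus $I(f)\ge\mathrm{Cov}(f,z)\,\mathrm{Cov}(f,z')\ge0$. At an OR gate, the same inequalities hold for $-I(f)$, with $q$ replacing $p$ in the calculation.

It follows that $I(h)$ and $I(h')$ have opposite signs and that $|I(h)|\ge\gamma^2$. Hence $\gamma^2\le|I(h)-I(h')|\le\Pr[h\ne h']$. ∎

**Theorem 8.** *Let $h$ be any read-once formula. Run Brood GP with exact values, $\theta=0$, a $\rho$-joining operator, and $\lambda\ge2\ln(n)/\rho$. With probability $1-O(1/n)$, it returns a minimum-size tree equivalent to $h$ within $n^3$ generations.*

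*If every brood instead consists of the two trees $X\wedge Y$ and $X\vee Y$, it returns such a tree with probability $1$, after at most $\binom{n+1}{3}$ expected generations.*

*Proof.* The literals with positive covariance are exactly the leaves of $h$, so the initial population is a decomposition. Call a generation a *miss* if its parents are siblings and its brood does not contain their join. We show that the population remains a decomposition until the first miss.

If the parents are not siblings, Theorem 6 with $\delta=0$ shows that no offspring is successful.

Suppose that they are siblings and that their join $J$ is in the brood. Lemma 7, applied to each parent, shows that $J$ is successful. Applied to the other offspring, it shows that $J$ is a finalist. The selected tree thus has at most $|J|$ leaves and the same value of $m$ as $J$. By Lemma 7, it is equivalent to $J$. Since $J$ depends on all its variables, the selected tree is read-once. The new population is therefore a decomposition with one member fewer.

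At most $n-1$ generations have sibling parents, up to termination or the first miss. The probability of a miss is hence at most $n(1-\rho)^\lambda\le1/n$.

A decomposition with $k\ge2$ members has two siblings below a deepest gate of $G$. They are chosen with probability $1/\binom k2\ge2/n^2$. The probability of running for $n^3$ generations with neither termination nor a miss is therefore at most
$$\Pr[\mathrm{Bin}(n^3,2/n^2)\le n]\le e^{-n/4},$$
by a Chernoff bound. A decomposition with one member is a read-once tree for $h$, and this has minimum size.

If every brood contains both joins, there are no misses. The expected number of generations is then at most $\sum_{k=2}^n\binom k2=\binom{n+1}3$. ∎

Theorem 8 gives $O(n^3)$ expected fitness evaluations when both joins are tried. For HVL-Prime followed by subtree crossover, it gives $O(n^6\log n)$ evaluations with high probability.

## 4 Polynomially sized training sets

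An evaluation on the complete truth table takes exponential time. We now show that a small random training set leads Brood GP to make exactly the same decisions.

**Theorem 9.** *Let $h$ be a read-once formula, let inputs follow any product distribution with full support, and let $0<\theta\le\gamma(h)$. Run Brood GP with resolution $\theta$, a $\rho$-joining operator, $\lambda\ge2\ln(n)/\rho$, and training sets of size*
$$s\ge2^{15}\theta^{-14}\ln(n\lambda).$$
*With probability $1-O(1/n)$, it returns a minimum-size tree equivalent to $h$ within $n^3$ generations. This holds both when one training set is used throughout and when a new one is drawn in each generation.*

We have not optimised the exponent. Some polynomial dependence on $1/\gamma$ is necessary. Under the uniform distribution, fixing the weakest variable of $h$ changes it on a $2\gamma$ fraction of the rows. No algorithm can distinguish the two functions with constant advantage from $o(1/\gamma)$ random rows.

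To prove the theorem, we compare the run with a *reference run*, which has $\theta=0$, uses exact values, and makes the same random choices of parents and offspring. The main difficulty is that an offspring may be almost constant, so that its sampled predictive values are unreliable. We show that such an offspring cannot be successful.

**Lemma 10.** *Let $0<\theta\le\gamma$. Consider a generation that starts from a decomposition and is not a miss. If the parents and all offspring are accurate, then selection with sampled values and resolution $\theta$ gives the same population as selection with exact values and resolution $0$.*

*Proof.* Call a tree *reliable* if its sampled values of $a$ and $b$ have error at most $\tau/4$. Its sampled value of $m$ then has error at most $\tau/2$.

By Lemmas 1 and 5, each parent has $\hat p,\hat q\ge\theta-2\eta\ge\theta/2$ and is therefore reliable. The same applies to their join, if they are siblings.

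Every successful offspring $Z$ is also reliable. Indeed, (1) and Lemma 5 give $a(X)-\mu\ge c(X)\ge\theta$ for a parent $X$. Therefore
$$\hat a(Z)-\hat\mu\ge\theta-\tfrac54\tau-2\eta\ge\theta/2.$$
In particular, $Z$ is non-constant on the training set. Applying (1) to the empirical distribution gives $\hat q(Z)\ge\hat q(Z)\hat m(Z)\ge\theta/2$. The same argument with $b$ gives $\hat p(Z)\ge\theta/2$, so Lemma 1 applies.

Suppose that the parents are not siblings, and name them as in Theorem 6. A successful offspring would satisfy the assumptions of that theorem with $\delta=3\tau/2\le\gamma^3/4$. This gives
$$m(Z)-m(X)\le6\tau/\theta^4=\tfrac38\theta^2.$$
Success also implies $m(Z)-m(X)>\sigma-\tau\ge\frac7{16}\theta^2$, a contradiction. The population is thus unchanged under both rules.

Suppose now that the parents are siblings with join $J$. By Lemma 7 and reliability, each parent $V$ satisfies
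$$\hat a(J)\ge\hat a(V)-\tau/2,\qquad\hat b(J)\ge\hat b(V)-\tau/2,\qquad\hat m(J)\ge\hat m(V)+\theta^2-\tau.$$
Since $\theta^2-\tau>\sigma$, the join is successful. Every successful $Z$ has $\hat m(Z)\le m(J)+\tau/2\le\hat m(J)+\tau$. Hence $J$ is a finalist, as is every offspring equivalent to it.

Conversely, a finalist $Z$ has $\hat m(Z)\ge\hat m(J)-\tau$, and so
$$m(Z)\ge m(J)-2\tau>m(J)-\gamma^2.$$
If $|Z|\le|J|$, Lemma 7 shows that $Z$ is equivalent to $J$. Both rules therefore select the earliest offspring that is equivalent to $J$ and has $|J|$ leaves. ∎

*Proof of Theorem 9.* By the proof of Theorem 8, with probability $1-O(1/n)$ the reference run has no miss and ends within $n^3$ generations. Fix such a run. It is independent of the training sets and performs at most $2n+n^3(\lambda+2)\le4n^3\lambda$ evaluations.

Since $\eta=\theta^7/128$, we have $2\eta^2s\ge4\ln(n\lambda)$. By Lemma 1, all the evaluated trees are accurate on the corresponding training sets, except with probability at most
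$$32n^3\lambda\,(n\lambda)^{-4}=O(1/n).$$
This union bound does not require different generations to use different training sets.

Assume that all these trees are accurate. The leaves of $h$ have $c\ge\theta$, and all other literals have $c\le0$. As $5\eta<\theta/2$, the two runs start with the same population. By Lemma 10 and induction, they agree in every generation. ∎

In particular, Brood GP identifies the target of Theorem 4 exactly, in polynomial time, from uniform rows.

For targets with very weak variables, we give the system some control over the rows that it reads from the truth table. It maintains a set of *frozen* variables, initially empty. A uniformly sampled row is labelled with the output of $h$ after the frozen variables have been set to $0$.

Before Algorithm 1 starts, the system draws a training set and freezes one unfrozen variable with $|\hat c(x_i)|\le2\theta$. It repeats this with new training sets until there is no such variable. If all variables are frozen, it returns the constant $h(0,\dots,0)$, written as $x_1\wedge\bar x_1$ or $x_1\vee\bar x_1$.

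**Theorem 11.** *Let $h$ be any read-once formula and let $0<\varepsilon<1$. Run Brood GP with freezing, with $\theta=\varepsilon/(6n)$ and with $\lambda$ and $s$ as in Theorem 9. With probability $1-O(1/n)$, it returns a tree of generalisation error at most $\varepsilon$ within $n^3$ generations. For both operators of Section 2, the smallest permitted $\lambda$ and $s$ give total time polynomial in $n/\varepsilon$.*

*Proof.* Let $h_j$ be the labelling function after $j$ variables have been frozen. Each $h_j$ is read-once or constant. There are at most $n+1$ rounds, each with a new training set. By Lemma 1 and a union bound, with probability $1-O(1/n)$ every sampled covariance in these rounds is within $\theta$ of the covariance with the current $h_j$. Assume that this holds.

If $x_i$ is frozen next, then $|\mathrm{Cov}(h_j,x_i)|\le3\theta$. The functions $h_j$ and $h_{j+1}$ differ exactly when $x_i=1$ and flipping $x_i$ changes $h_j$. Thus
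$$\Pr[h_j\ne h_{j+1}]=2|\mathrm{Cov}(h_j,x_i)|\le6\theta.$$
The final labelling function $h^*$ therefore differs from $h$ with probability at most $6n\theta=\varepsilon$.

If all variables are frozen, the system returns $h^*$. Otherwise, every unfrozen variable has covariance greater than $\theta$ with $h^*$ in absolute value, so $\gamma(h^*)>\theta$. Theorem 9, applied to $h^*$, completes the proof. ∎

## 5 Conclusion

We have shown that a GP system with a population and crossover evolves every read-once formula in a polynomial number of fitness evaluations, while RLS-GP can need exponential time on a target with a single OR gate. The building-block explanation of GP holds literally for this system. With high probability, the population is at all times a decomposition of the target, and every accepted crossover combines two parts that belong together.

The guarantee comes from the selection rule. The variation operator need only keep to the parents' literals and occasionally join the parents. The error count can reward a wrong combination of two correct parts, whereas the mating barrier rules out every combination of parts from different gates.

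Three questions remain open. First, Theorem 11 uses rows in which some variables are fixed, and we do not know a comparably simple GP system that approximates every read-once formula from uniform rows alone. Second, our lower bounds concern single runs of a hill climber, so they do not exclude restarts or population-based systems without crossover. Third, targets that reuse variables have overlapping building blocks, and evolving them will require a system in which a parent can survive its offspring.
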